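\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Nested time scales in place of a common clock:\\ Nash equilibrium seeking in monotone games\\ under bounded asynchrony}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Nash equilibrium seeking by agents that exchange no messages and whose sampling rates vary arbitrarily within a known ratio. In this setting, pseudogradient play can diverge in a strongly monotone game however small its step size is. We remove this obstruction with a deterministic rule in which each agent steps from a combination of moving averages of its own actions, with geometrically spaced time constants. The pseudogradient is assumed Lipschitz, and no diagonal dominance is needed. First, we prove robust global exponential convergence in strongly monotone games, and a polynomial last-iterate rate in monotone games with compact action sets. The rates deteriorate with the asynchrony bound; without any bound, no deterministic rule that tolerates finitely many wrong readings can succeed. Second, for strongly monotone games, we prove global exponential stability when the pseudogradient is read through an exponentially stable hybrid plant, with no dwell time between the jumps of different agents. Finally, for such games and plants, we prove exact convergence at a stretched exponential rate when labeled agents with compact action sets read only their own costs.
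\end{abstract}

\section{Introduction}

Equilibrium seeking controllers are usually designed for the steady-state map of a plant, and singular perturbation theory then justifies connecting them to the plant itself. For hybrid systems, this program was developed in \cite{ST,WTN}. Krila\v sevi\'c and Grammatico \cite{KG} extended it to reduced systems that are stabilized by their jumps from the boundary layer manifold, which is how sampled optimizers operate \cite{TP,Bel}. Their application is a team of agents that seek a Nash equilibrium from cost measurements, each on its own timer. The analysis places two requirements on all the timers jointly. All but finitely many slow jumps must be far apart, whichever agents make them. Moreover, the reduced system must be stable, which is shown in \cite{KGavg} for constant sampling periods. When the timers drift, both requirements can fail: jumps collide, and the reduced system may be unstable even in a strongly monotone game (Example \ref{ex:fail}).

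The second difficulty is a classical one. A linear fixed-point iteration converges under all asynchronous schedules exactly when the entrywise absolute value of its matrix has spectral radius less than one \cite{CM}. Under partial asynchrony, where every agent updates at least once in any $B$ time slots, small steps suffice to minimize a common function \cite[Sec.~7.5]{BT}, but they do not suffice for games. Wang, Yi, Zavlanos and Johansson \cite{WYZJ} prove convergence of first- and zeroth-order learning in this model under a diagonal dominance condition, and show that convergence may fail without it. Methods for general monotone problems keep the agents in step by other means: random activations with fixed probabilities \cite{ARock,YP}, a cyclic order \cite{CWY}, a coordinator \cite{CE}, or a synchronized outer loop \cite{SFPP}. Step sizes that vanish with the local counters can balance the agents asymptotically \cite{Borkar}, but they give up exponential convergence and time invariance. To our knowledge, no rule was known that converges exponentially in general strongly monotone games when the schedule is adversarial and each agent sees only its own readings.

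Our remedy is to add time scales. Its ingredients have a long history: averaging of past iterates \cite{Mann}, anchoring \cite{Halpern}, proximal regularization \cite{Rock}, several anchors with geometric weights \cite{AZ}, and auxiliary states in uncoupled learning \cite{SA}. The closest idea is that of \cite{SFPP}, where one strong proximal term makes a monotone game solvable asynchronously, but the proximal centers are updated together. We use many weak proximal terms, each on its own time scale, so that the centers can be updated asynchronously too.

\emph{Contribution}: For games with Lipschitz pseudogradient and a known asynchrony bound, we establish the following.
\begin{itemize}
\item In the partially asynchronous model with delays, the proposed rule converges globally and exponentially in strongly monotone games, and it is input-to-state stable with respect to reading errors (Theorem \ref{thm:strong}). In monotone games with compact action sets, its infinite-memory version has a polynomial last-iterate rate (Theorem \ref{thm:mono}). If the schedule is only required to be fair, no deterministic rule converges in all strongly monotone games despite finitely many wrong readings (Theorem \ref{thm:imp}).
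\item For strongly monotone games, the interconnection with an exponentially stable hybrid plant is globally exponentially stable. The timers may drift, and jumps of different agents may be arbitrarily close at all times (Theorem \ref{thm:plant}).
\item If, in addition, the action sets are compact and the agents have distinct labels, cost readings suffice for exact convergence at the rate $\exp(-ct^\gamma)$, for any chosen $\gamma<1/2$. The tuning does not depend on the plant (Theorem \ref{thm:cost}).
\end{itemize}
The guaranteed time constant is polynomial in the condition number, but the degree of the polynomial is large and grows with the asynchrony bound. We make no claim that it is optimal.

\emph{Notation}: We write $|x|$ for the Euclidean norm, $|x|_{\mathcal A}$ for the distance to a set $\mathcal A$, $\Pi_{\mathcal A}$ for the projection onto a closed convex set, and $\mathbb B$ for the closed unit ball. Stacked vectors are denoted by $\col(\cdot)$, and dropping an agent index means stacking over the agents. Sequences are written $x[k]$, $k=0,1,\dots$. Hybrid systems are understood as in \cite{GST}, and a bound on $x(t)$ refers to all values taken at the ordinary time $t$.

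\begin{defn}[Uncoupled rule]\label{def:rule}
An uncoupled rule for an agent is a map that assigns an action to every finite sequence of its own readings. The action is held until the next reading.
\end{defn}

\section{Equilibrium seeking with unsynchronized agents}

Each agent $i\in\mathcal I\coloneqq\{1,\dots,N\}$ has an action $u_i\in U_i\subset\R^{n_i}$ and a cost $J_i:\R^n\to\R$, differentiable in $u_i$, where $n=\sum_in_i$. Let $U\coloneqq U_1\times\dots\times U_N$, and let $F\coloneqq\col(F_1,\dots,F_N)$, with $F_i\coloneqq\nabla_{u_i}J_i$, be the pseudogradient.

\begin{assum}\label{as:game}
The sets $U_i$ are nonempty, closed and convex. For some $L>0$ and $\mu\ge0$, and all $u,v\in\R^n$,
\[
|F(u)-F(v)|\le L|u-v|,\qquad \langle F(u)-F(v),u-v\rangle\ge\mu|u-v|^2 .
\]
\end{assum}

The Nash equilibria are then the solutions of $u=\Pi_U(u-\alpha F(u))$, for any $\alpha>0$. If $\mu>0$, there is exactly one, denoted by $u^*$ \cite[Ch.~1--2]{FP}.

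The controller of agent $i$ stores its last reading $g_i$ and $m$ memories $z_i^1,\dots,z_i^m$, all in $\R^{n_i}$. Its action is
\begin{equation}\label{eq:out}
u_i=\Pi_{U_i}\Big(\sum_{\ell=1}^m p_\ell z_i^\ell-\alpha g_i\Big).
\end{equation}
When the agent takes a reading $y_i$, its state jumps according to
\begin{equation}\label{eq:jump}
(z_i^\ell)^+=z_i^\ell+\omega_\ell\,(u_i-z_i^\ell)\quad\text{for all }\ell,\qquad g_i^+=y_i ,
\end{equation}
and otherwise it is constant. For an integer $B\ge1$, which will bound the asynchrony, we set
\begin{equation}\label{eq:par}
\beta\coloneqq\sqrt{\min\{N,B\}},\quad \theta\coloneqq\frac1{80\beta},\quad
\omega_\ell\coloneqq(4B)^{-\ell},\quad p_\ell\coloneqq\frac{(1+\alpha\mu)\,\theta}{(1+\theta)^{\ell}},\quad \nu\coloneqq81\beta\ln(4B).
\end{equation}

\begin{defn}[Tuning]
Let $\Gamma>0$. The controller \eqref{eq:out}--\eqref{eq:par} is \emph{tuned to} $(B,\Gamma)$ if $0<\alpha\le1/(12\Gamma)$ and
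\begin{itemize}
\item for $\mu>0$: $m$ is finite and $\alpha\mu=1/((1+\theta)^m-1)$;
\item for $\mu=0$: $m=\infty$.
\end{itemize}
\end{defn}

In both cases $\sum_\ell p_\ell=1$. For $\mu>0$, tuning amounts to choosing $m$ with $(1+\theta)^m\ge1+12\Gamma/\mu$. In that case we write
\[
\xi\coloneqq\col(z^1,\dots,z^m,g),\qquad \xi^*\coloneqq\col(u^*,\dots,u^*,F(u^*)),\qquad \lambda\coloneqq\omega_m/(8B).
\]

The design is a tower of boundary layers. Freeze $z^j,\dots,z^m$, and let the faster states settle, so that $z^\ell=u$ for $\ell<j$ and $g=F(u)$. On this manifold, $u$ is the equilibrium of a regularized game, and the weights are chosen so that it depends on $z^j$ with Lipschitz constant at most $\theta$. The reduced system for $z^j$ thus tracks a contraction with a very small factor, and such a system tolerates unequal update rates. The proofs treat all the layers at once.

\subsection{Static readings}

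We begin without a plant, in the partially asynchronous model of \cite[Ch.~7]{BT}. In slot $k$, the agents in a set $\mathcal I_k\subset\mathcal I$ perform the jump \eqref{eq:jump}. The agents do not know $k$.

\begin{assum}\label{as:async}
Every agent belongs to at least one of any $B$ consecutive sets $\mathcal I_k$. An agent $i\in\mathcal I_k$ reads
\[
y_i[k]=F_i\big(u_1[k_{i1}],\dots,u_N[k_{iN}]\big)+w_i[k],\qquad \max\{0,k-B\}\le k_{ij}\le k,
\]
where $w_i[k]$ is an error. We set $w_i[k]=0$ for $i\notin\mathcal I_k$.
\end{assum}

The schedule and the delays are otherwise arbitrary and may depend on the trajectory. Let $\Gamma_0\coloneqq\sqrt B\,L$ if there are no delays, that is, if always $k_{ij}=k$, and let $\Gamma_0\coloneqq5\sqrt{BN}\,L$ otherwise.

\begin{example}\label{ex:fail}
Let $B\ge2$, $U=\R^2$, $J_1=\frac\mu2u_1^2+u_1u_2$ and $J_2=\frac\mu2u_2^2-u_1u_2$. Then $F(u)=Mu$ with $M=\left[\begin{smallmatrix}\mu&1\\-1&\mu\end{smallmatrix}\right]$. Consider pseudogradient play, $u_i^+=u_i-\alpha F_i(u)$, with no delays or errors. For $B\lfloor\pi/(2\alpha\sqrt B)\rfloor$ slots, let agent 1 update in every slot and agent 2 in every $B$th slot; then exchange their roles, and repeat. As $\alpha\to0$, the transition matrix over one period tends to
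\[
\exp\Big(-\tfrac{\pi}{2\sqrt B}\diag(1,B)M\Big)\exp\Big(-\tfrac{\pi}{2\sqrt B}\diag(B,1)M\Big).
\]
For $\mu=0$ this matrix is $-\diag(1/B,B)$. By continuity, for each small $\mu>0$, the iteration has diverging solutions for all small $\alpha>0$.
\end{example}

The memories rule out this behavior for every admissible schedule.

\begin{theorem}\label{thm:strong}
Let Assumptions \ref{as:game} and \ref{as:async} hold with $\mu>0$, and let the controller be tuned to $(B,\Gamma_0)$. There is a constant $C$, independent of the schedule, the delays, the errors and the initial state, such that
\[
|u[k]-u^*|+|\xi[k]-\xi^*|\le C\Big(e^{-\lambda k}|\xi[0]-\xi^*|+\max_{0\le s\le k}e^{-\lambda(k-s)}|w[s]|\Big)
\]
for all $k\ge0$. The least admissible $m$ gives
\[
m\le1+81\beta\ln(1+12\Gamma_0/\mu),\qquad 1/\lambda\le32B^2(1+12\Gamma_0/\mu)^{\nu}.
\]
\end{theorem}
\begin{proof} The proof is in Appendix \ref{app:strong}. \end{proof}

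Thus logarithmically many memories suffice. Without delays, $m$ and $1/\lambda$ are bounded independently of the number of agents.

\begin{remark}
The proof does not use that $F$ is a pseudogradient. With $U=\R^n$ and $F=\operatorname{Id}-S$, the rule finds the fixed point of any Euclidean contraction $S$. The rule also commutes with a positive rescaling of each agent's variables. Hence Assumption \ref{as:game} may be imposed in a weighted inner product $\sum_ir_i\langle u_i,v_i\rangle$, and the agents need not know the weights $r_i>0$.
\end{remark}

Next we drop strong monotonicity, so that bilinear zero-sum games are included. Although $m=\infty$, only finitely many data have to be stored if all memories start at one point: the sum in \eqref{eq:out} is then a known convex combination of that point and the agent's own past actions.

\begin{theorem}\label{thm:mono}
Let Assumptions \ref{as:game} and \ref{as:async} hold with $\mu=0$, $w=0$ and $U$ compact. Let the controller be tuned to $(B,\Gamma_0)$, with $z^\ell[0]\in U$ for all $\ell$. There is a constant $C$, independent of the schedule and the delays, such that
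\[
\max_{v\in U}\ \langle F(u[k]),u[k]-v\rangle\le C\,k^{-1/\nu}\qquad\text{for all }k\ge1 .
\]
In particular, the distance from $u[k]$ to the set of Nash equilibria tends to zero.
\end{theorem}
\begin{proof} The proof is in Appendix \ref{app:mono}. \end{proof}

By convexity of $J_i$ in $u_i$, the left-hand side bounds the sum of the gains that the agents could obtain by unilateral deviations. Both theorems restrict the relative speeds of the agents. Some such restriction is necessary if the rule is to recover from transient errors, as the rule of Theorem \ref{thm:strong} does.

\begin{theorem}\label{thm:imp}
Let $N=2$ and $U_1=U_2=[-1,1]$, and let a reading of agent $i$ be the undelayed pair $(J_i(u),F_i(u))$. For any two uncoupled rules, there are a quadratic game satisfying Assumption \ref{as:game} with $\mu=1$ and $L=3$, a schedule that activates each agent infinitely often, and finitely many wrong readings, for which $u[k]$ does not converge to $u^*$.
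\end{theorem}
\begin{proof} The proof is in Appendix \ref{app:imp}. \end{proof}

\subsection{Readings through a hybrid boundary layer}

Now the agents act on a common plant with state $x$, input $v\in\R^n$ and output $y=\col(y_1,\dots,y_N)$:
\begin{equation}\label{eq:plant}
\varepsilon\dot x\in\mathcal F(x,v)\ \text{ if }x\in\mathcal C,\qquad x^+\in\mathcal G(x,v)\ \text{ if }x\in\mathcal D,\qquad y=h(x,v).
\end{equation}
As in \cite{KG}, the steady states for a constant input $v$ form a set $H(v)$. It may be unbounded, in order to accommodate timers and counters. We ask for exponential decay towards this set, which is stronger than the practical stability assumed there.

\begin{assum}\label{as:plant}
For piecewise constant inputs, the maximal solutions of \eqref{eq:plant} are defined for all $t\ge0$. There are nonempty closed sets $H(v)$, a function $V$ and a constant $L_V$ such that
\[
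|x|_{H(v)}\le V(x,v)\le L_V|x|_{H(v)},\qquad |V(x,v)-V(x,v')|\le L_V|v-v'| .
\]
While $v$ is constant, $e^{t/\varepsilon}V(x,v)$ does not increase along flows or jumps.
\end{assum}

In this subsection, the steady-state output is the pseudogradient.

\begin{assum}\label{as:grad}
For all $x$ and $v$, it holds that $|h(x,v)-F(v)|\le V(x,v)$.
\end{assum}

We set $v=u$. Agent $i$ has a timer $\sigma_i$, initially in $[0,1)$, with
\begin{equation}\label{eq:timer}
\dot\sigma_i\in\Big[\frac1{B\tau},\frac1\tau\Big]\ \text{ if }\sigma_i\in[0,1],\qquad \sigma_i^+=0\ \text{ if }\sigma_i=1 .
\end{equation}
At each reset, the agent performs \eqref{eq:jump} with the reading $h_i(x,u)+w_i$, where $|w_i|\le\bar w$. Agents whose timers expire together may jump at once or in any order. Thus every reading may fall within a transient that another agent has just caused.

\begin{theorem}\label{thm:plant}
Let $\varepsilon,\tau>0$, and let Assumptions \ref{as:game}, \ref{as:plant} and \ref{as:grad} hold with $\mu>0$. Let the controller be tuned to $(B,\Gamma)$, where $\Gamma\ge4N(L+L_V)(1+\varepsilon/\tau)$. There is a constant $C$ such that every maximal solution of the closed loop satisfies
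\[
|\xi(t)-\xi^*|+|x(t)|_{H(u^*)}\le Ce^{-\lambda t/\tau}\big(|\xi_0-\xi^*|+|x_0|_{H(u^*)}\big)+C\bar w
\]
for all $t\ge0$, where $\xi_0$ and $x_0$ are the initial states.
\end{theorem}
\begin{proof} The proof is in Appendix \ref{app:plant}. \end{proof}

The set $\{\xi^*\}\times H(u^*)$ is the counterpart of the restricted attractor of \cite{KG}. For $\bar w=0$, the convergence to it is global and exact.

\section{Application to cost-only feedback}

We return to the problem that motivates \cite{KG}, in which each agent measures a scalar output whose steady-state value is its cost. Let $J\coloneqq\col(J_1,\dots,J_N)$.

\begin{assum}\label{as:cost}
The set $U$ is compact. There is a locally Lipschitz function $\chi$ with $\chi(0)=0$ such that $|h(x,v)-J(v)|\le\chi(V(x,v))$ for all $x$ and all $v\in U+\sqrt N\,\mathbb B$.
\end{assum}

Each agent knows its label $i$ and has an absolutely continuous clock $c_i$, with $\dot c_i\in[1/B,1]$ and an arbitrary offset $c_i(0)\ge0$. The new difficulty is that one agent's probing corrupts the finite differences of the others.

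\subsection{Probing schedule}

We give the agents patterns that cannot collide often, in the spirit of the protocol sequences of Massey and Mathys \cite{MM}. Here the patterns must also withstand drift. Fix $\gamma\in(0,1]$. \emph{Event} $r$ of agent $i$ occurs when $c_i^\gamma$ equals the integer $r$. Let
\[
Q_j\coloneqq(n+1)(16NB^2)^j,\qquad j=0,\dots,N+1 .
\]

An \emph{experiment} that starts at event $r$ lasts until event $r+n_i+1$. Between events $r$ and $r+1$, the agent applies $v_i=u_i$. Between events $r+l$ and $r+l+1$, for $l=1,\dots,n_i$, it applies $v_i=u_i+e^{-r}\mathbf e_l$, where $\mathbf e_l$ is the $l$th unit vector. It records its outputs $y^{(0)},\dots,y^{(n_i)}$ at the ends of these intervals, before changing its input. The result of the experiment is the vector with entries $e^r(y^{(l)}-y^{(0)})$. Outside its experiments, the agent applies $v_i=u_i$.

A \emph{burst} of agent $i$ consists of $2N-1$ experiments, which start at the events
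\[
aQ_{N+1}+bQ_i,\qquad b=0,\dots,2N-2 .
\]
There is one burst for each integer $a$ with $aQ_{N+1}\ge c_i(0)^\gamma$. When the last experiment of a burst ends, the agent performs \eqref{eq:jump}, with $y_i$ replaced by the coordinatewise median of the $2N-1$ results.

\subsection{The closed loop}

\begin{theorem}\label{thm:cost}
Let Assumptions \ref{as:game}, \ref{as:plant} and \ref{as:cost} hold with $\mu>0$, and let $\gamma\in(0,1/2)$. Let the controller be tuned to $(4B^2,5\sqrt nL)$, and let $c\coloneqq2B\lambda/Q_{N+1}$, where $\lambda$ is the rate of that tuning. Then every maximal solution satisfies
\[
|v(t)-u^*|+|x(t)|_{H(u^*)}=O\big(e^{-ct^\gamma}\big)\qquad\text{as }t\to\infty .
\]
If there is no plant, so that $y=J(v)$, the bound on $|v(t)-u^*|$ also holds for $\gamma=1$.
\end{theorem}
\begin{proof} The proof is in Appendix \ref{app:cost}. \end{proof}

Neither the controller nor $c$ depends on $\varepsilon$, $L_V$ or $\chi$. The implied constant depends on the plant and the solution, and the cycle length $Q_{N+1}$ is of order $(16NB^2)^{N+1}n$.

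\section{Conclusion}

Under bounded asynchrony, monotone games can be solved without diagonal dominance, communication or a common clock. A tower of weakly coupled time scales inside each agent takes the place of coordination between the agents. In strongly monotone games, the same tower absorbs delays and the transients of an exponentially stable hybrid plant, and it can be driven by cost readings alone. The best possible dependence of the rate on $B$ remains open, and so does the question of whether the number of memories must grow with the condition number.

\appendix

\section{Proof of Theorem \ref{thm:strong}}\label{app:strong}

Lemmas \ref{lem:mem}--\ref{lem:gain} are shared by all the convergence proofs. They concern a controller tuned to some $(B,\Gamma)$, and a schedule in which each agent jumps at most once per slot and at least once in any $B$ consecutive slots. Nothing is assumed about the readings. If $m=\infty$, we assume that $U$ is compact and $z^\ell[0]\in U$, so that $z^\ell[k]\in U$ for all $k$ by convexity.

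Fix a horizon $K\ge0$ and an integer $q\ge1$, with $q=m$ if $m$ is finite. Put $T_j\coloneqq B(4B)^j$ and $\lambda\coloneqq1/(8T_q)$, which agrees with the earlier definition for finite $m$. Note that $e^{2\lambda T_j}\le2$ for $j\le q$. For a sequence $a$, let $\|a\|\coloneqq\max_{0\le k\le K}e^{\lambda k}|a[k]|$. Define
\begin{gather*}
d\coloneqq F(u)-g,\qquad E_\ell\coloneqq\|u-z^\ell\|,\\
\Omega_j\coloneqq\max\big\{e^{\lambda k}|u[k]-u[k']| : 0\le k'\le k\le K,\ k-k'\le T_j\big\},\\
X\coloneqq\max_{0\le j\le q}2^{-j}\Omega_j,\qquad Y\coloneqq\sup_{\ell}2^{-\ell}E_\ell .
\end{gather*}
All these numbers are finite. We bound $Y$ in terms of $X$, and then $X$ in terms of $Y$.

\subsection{Analysis of the memories}

\begin{lemma}\label{lem:mem}
For $1\le\ell\le q$, it holds that $E_\ell\le4\beta\,\Omega_\ell+3|u[0]-z^\ell[0]|$.
\end{lemma}

\begin{proof}
Write $\omega=\omega_\ell$ and $T=T_\ell=B/\omega$, and fix $0\le k\le K$. For $s<0$, set $u[s]\coloneqq u[0]$ and regard all agents as active. For $s\le k$, let $\rho_{i,s}$ be $1-\omega$ raised to the number of jumps of agent $i$ in slots $s,\dots,k-1$. Any $T$ consecutive slots contain at least $1/\omega$ of its jumps, so
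\begin{equation}\label{eq:rho}
\rho_{i,s}\le e^{-\lfloor(k-s)/T\rfloor}.
\end{equation}
The weights $\pi_{i,s}\coloneqq\rho_{i,s+1}-\rho_{i,s}$, $s<k$, sum to one and satisfy $0\le\pi_{i,s}\le\omega\rho_{i,s+1}$. Solving \eqref{eq:jump} gives
\begin{equation}\label{eq:rep}
u_i[k]-z_i^\ell[k]=\sum_{s<k}\pi_{i,s}\big(u_i[k]-u_i[s]\big)+\rho_{i,0}\big(u_i[0]-z_i^\ell[0]\big).
\end{equation}

For $a\ge1$, let $S_a\coloneqq\{s:k-aT\le s<k-(a-1)T\}$. By \eqref{eq:rho}, we have $\pi_{i,s}\le\omega e^{1-a}$ on $S_a$, and also $\sum_{s\in S_a}\pi_{i,s}\le e^{1-a}$. These two bounds give the following estimate with the factors $\omega T=B$ and $N$, respectively, and hence with their minimum:
\[
\sum_{i\in\mathcal I}\sum_{s\in S_a}\pi_{i,s}|u_i[k]-u_i[s]|^2\le\beta^2e^{1-a}\max_{s\in S_a}|u[k]-u[s]|^2 .
\]
For $s\in S_a$, split the interval from $\max\{s,0\}$ to $k$ at the points $k-T,k-2T,\dots$. There are at most $a$ pieces, and their right endpoints are at least $k-(a-1)T$. Since $\lambda T\le1/8$,
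\[
|u[k]-u[s]|\le a\,e^{(a-1)/8}e^{-\lambda k}\Omega_\ell .
\]
By Jensen's inequality, the first terms on the right of \eqref{eq:rep}, stacked over $i$, have squared norm at most
\[
\beta^2e^{-2\lambda k}\Omega_\ell^2\sum_{a\ge1}a^2e^{-3(a-1)/4}\le\beta^2e^{-2\lambda k}\Omega_\ell^2\sum_{a\ge1}a^22^{1-a}=12\beta^2e^{-2\lambda k}\Omega_\ell^2 .
\]
For the second terms, \eqref{eq:rho} gives $\rho_{i,0}\le e^{1-k/T}\le3e^{-\lambda k}$.
\end{proof}

\subsection{Analysis of the actions}

Suppose that $u=\Pi_U(a-\alpha F(u))$ and $u'=\Pi_U(a'-\alpha F(u'))$. Firm nonexpansiveness of $\Pi_U$ gives $|u-u'|^2\le\langle u-u',a-a'-\alpha(F(u)-F(u'))\rangle$, and therefore
\begin{equation}\label{eq:res}
(1+\alpha\mu)|u-u'|\le|a-a'| .
\end{equation}
This applies to the actions at any two times, because \eqref{eq:out} can be written as
\begin{equation}\label{eq:fix}
u[k]=\Pi_U\Big(\sum_\ell p_\ell z^\ell[k]+\alpha d[k]-\alpha F(u[k])\Big).
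\end{equation}

\begin{lemma}\label{lem:act}
It holds that $X\le10\theta Y+3\alpha\|d\|$.
\end{lemma}

\begin{proof}
Let $0\le j\le q$ and $0\le k'\le k\le K$, with $k-k'\le T_j$. By \eqref{eq:res} and \eqref{eq:fix},
\begin{equation}\label{eq:inc}
(1+\alpha\mu)|u[k]-u[k']|\le\sum_\ell p_\ell|z^\ell[k]-z^\ell[k']|+3\alpha e^{-\lambda k}\|d\| .
\end{equation}
The fast memories follow the action. Indeed, for $\ell\le j$ the triangle inequality gives
\[
|z^\ell[k]-z^\ell[k']|\le|u[k]-u[k']|+3e^{-\lambda k}E_\ell .
\]
The slow memories barely move. For $\ell>j$ we have $\omega_\ell T_j=B(4B)^{j-\ell}\le4^{j-\ell}$, so
\[
|z^\ell[k]-z^\ell[k']|\le\omega_\ell\sum_{s=k'}^{k-1}|u[s]-z^\ell[s]|\le2\cdot4^{j-\ell}e^{-\lambda k}E_\ell .
\]
Insert these bounds in \eqref{eq:inc}, and move the multiples of $|u[k]-u[k']|$ to the left. The resulting coefficient is
\[
P_j\coloneqq1+\alpha\mu-\sum_{\ell\le j}p_\ell=(1+\alpha\mu)(1+\theta)^{-j}.
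\]
Thus $p_\ell/P_j=\theta(1+\theta)^{j-\ell}$ and $2^jP_j\ge1$. Multiplying by $e^{\lambda k}/(2^jP_j)$ and using $E_\ell\le2^\ell Y$, we obtain
\[
2^{-j}\Omega_j\le\theta Y\Big(3\sum_{r\ge0}\Big(\frac{1+\theta}2\Big)^r+2\sum_{r\ge1}2^{-r}\Big)+3\alpha\|d\| .
\]
Since $\theta\le1/5$, the bracket is at most $9.5$.
\end{proof}

\subsection{Complete small-gain analysis}

Let $e_0\coloneqq\max_{\ell\le q}|u[0]-z^\ell[0]|$ and $Z\coloneqq\sup_{\ell>q}2^{-\ell}E_\ell$, with $Z=0$ for finite $m$.

\begin{lemma}\label{lem:gain}
Suppose that $\|d\|\le\Gamma\Omega_0+W$ for some $W\ge0$. Then
\begin{equation}\label{eq:gain1}
\Omega_0+Y+\|d\|\le C(e_0+Z+W).
\end{equation}
If $\mu>0$, then also
\begin{equation}\label{eq:gain2}
\Omega_0+\|u-u^*\|+\|\xi-\xi^*\|\le C\big(|\xi[0]-\xi^*|+W\big).
\end{equation}
The constants $C$ depend only on $\mu$, $L$, $\Gamma$ and the controller parameters. In particular, they do not depend on $K$, nor on $q$ if $m=\infty$.
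\end{lemma}

\begin{proof}
Lemma \ref{lem:mem} gives $Y\le4\beta X+3e_0+Z$. Since $\Omega_0\le X$, Lemma \ref{lem:act} then gives
\[
X\le(40\theta\beta+3\alpha\Gamma)X+10\theta(3e_0+Z)+3\alpha W .
\]
By the tuning, $40\theta\beta+3\alpha\Gamma\le3/4$. Hence $X\le40\theta(3e_0+Z)+12\alpha W$, and \eqref{eq:gain1} follows.

Let $\mu>0$. Apply \eqref{eq:res} to \eqref{eq:fix} and to $u^*=\Pi_U(u^*-\alpha F(u^*))$. Since $\sum_\ell p_\ell=1$, this yields
\[
\alpha\mu|u[k]-u^*|\le\sum_\ell p_\ell|u[k]-z^\ell[k]|+\alpha|d[k]| ,
\]
so $\alpha\mu\|u-u^*\|\le2^mY+\alpha\|d\|$. Moreover, $\|z^\ell-u^*\|\le E_\ell+\|u-u^*\|$ and $\|g-F(u^*)\|\le\|d\|+L\|u-u^*\|$. Finally, \eqref{eq:out} makes $u$ a Lipschitz function of $\xi$ that equals $u^*$ at $\xi^*$. Therefore
\begin{equation}\label{eq:init}
e_0+|u[0]-u^*|+|d[0]|\le C|\xi[0]-\xi^*| ,
\end{equation}
and \eqref{eq:gain2} follows from \eqref{eq:gain1}.
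\end{proof}

\begin{lemma}\label{lem:read}
Under Assumption \ref{as:async}, it holds that $\|d\|\le\Gamma_0\Omega_0+2|d[0]|+2\sqrt B\|w\|$.
\end{lemma}

\begin{proof}
Either $g_i[k]$ was read in one of the slots $k-B,\dots,k-1$, or $k<B$ and $g_i[k]=F_i(u[0])-d_i[0]$. The terms $w_i$ and $d_i[0]$ thus contribute at most $e^{-\lambda k}(2\sqrt B\|w\|+2|d[0]|)$ to $|d[k]|$. Set $u[s]\coloneqq u[0]$ for $s<0$. Without delays, the remaining part of $d[k]$ has squared norm at most
\[
\sum_{r=1}^B|F(u[k])-F(u[k-r])|^2\le BL^2e^{-2\lambda k}\Omega_0^2 .
\]
With delays, all the data are at most $2B$ slots old, and $|u[k]-u[k-r]|\le3e^{-\lambda k}\Omega_0$ for $r\le2B$. The squared norm is then at most
\[
NL^2\sum_{r=1}^{2B}|u[k]-u[k-r]|^2\le18BNL^2e^{-2\lambda k}\Omega_0^2 .\qedhere
\]
\end{proof}

The stability estimate of Theorem \ref{thm:strong} follows from Lemma \ref{lem:read}, \eqref{eq:gain2} and \eqref{eq:init}, by evaluating at $k=K$. The bounds on $m$ and on $1/\lambda=8B(4B)^m$ follow from
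\begin{equation}\label{eq:log}
\ln(1+\theta)>\frac{\theta}{1+\theta}\ge\frac1{81\beta}.
\end{equation}
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:mono}}\label{app:mono}

Let $R$ be the diameter of $U$. The quantity to be estimated is bounded on $U$, so it suffices to consider a large time $K$. Let $q$ be the largest integer with $8qT_q\le K$. Then $e^{-\lambda K}\le2^{-q}$, and $q/\ln K\to1/\ln(4B)$ as $K\to\infty$.

We have $e_0\le R$ and $Z\le2^{-q}e^{\lambda K}R$. Lemma \ref{lem:read} and \eqref{eq:gain1} therefore give
\[
|u[K]-z^\ell[K]|\le\min\{R,\,C2^{\ell-q}\},\qquad |d[K]|\le C2^{-q},
\]
with $C$ independent of $K$, $\ell$, the schedule and the delays. Since $p_\ell=\theta(1+\theta)^{-\ell}$, summing separately over $\ell\le q$ and $\ell>q$ yields
\[
\sum_\ell p_\ell|u[K]-z^\ell[K]|+\alpha|d[K]|\le C'(1+\theta)^{-q}.
\]
By \eqref{eq:fix} and the variational characterization of the projection, every $v\in U$ satisfies
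\[
\alpha\langle F(u[K]),u[K]-v\rangle\le\Big\langle\sum_\ell p_\ell\big(z^\ell[K]-u[K]\big)+\alpha d[K],\ u[K]-v\Big\rangle\le C'R(1+\theta)^{-q}.
\]
The strict inequality in \eqref{eq:log} implies $(1+\theta)^{-q}\le K^{-1/\nu}$ for large $K$, which proves the rate. The function $u\mapsto\max_{v\in U}\langle F(u),u-v\rangle$ is continuous and nonnegative on the compact set $U$, and it vanishes exactly at the Nash equilibria. This proves the last claim. \qed

\section{Proof of Theorem \ref{thm:imp}}\label{app:imp}

Suppose that two rules converge in all the situations described. Let agent $i$ receive an arbitrary finite sequence of readings, followed by exact readings of the cost $\frac12u_i^2-au_i$. Then its action tends to $\Pi_{[-1,1]}(a)$. Indeed, this is what the agent experiences in the decoupled game $J_j=\frac12u_j^2-au_j$, $j=1,2$, with both agents always active and finitely many wrong readings.

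Now consider the game
\[
J_1=\tfrac12u_1^2+2u_1u_2,\qquad J_2=\tfrac12u_2^2-2u_1u_2 ,
\]
whose equilibrium is $u^*=0$. Like the decoupled games, it satisfies Assumption \ref{as:game} with $\mu=1$ and $L=3$. First activate only agent 2, and give it the readings that correspond to $a=1$, until $|u_2|\ge1/2$. This takes finitely many steps. All later readings are exact.

Next activate only agent 1. Its readings are those for $a=-2u_2$, where $|a|\ge1$, so $|u_1|$ tends to $1$. Stop after at least one step, at a time when $|u_1|\ge1/2$. Then do the same with agent 2, for which $a=2u_1$, and continue alternately. Every phase is finite, so both agents are active infinitely often. However, $|u|\ge1/2$ at the end of every phase, which contradicts convergence. \qed

\section{Proof of Theorem \ref{thm:plant}}\label{app:plant}

Let slot $k$ be the interval $(k\tau,(k+1)\tau]$, and let $\xi[k]$, $u[k]$ and $V[k]$ be the values after all jumps at time $k\tau$. By \eqref{eq:timer}, each agent jumps at most once per slot and at least once in any $B$ consecutive slots. Hence Lemma \ref{lem:gain} is available, and it remains to estimate $d$.

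\subsection*{The plant}

For $s<K$, let $\Delta[s]\coloneqq|u[s+1]-u[s]|$, so that $\Delta[s]\le e^{-\lambda(s+1)}\Omega_0$. During slot $s$, the input stays within $\Delta[s]$ of $u[s]$, and its total variation is at most $\sqrt N\Delta[s]$. By Assumption \ref{as:plant},
\[
V[s+1]\le e^{-\tau/\varepsilon}V[s]+L_V\sqrt N\Delta[s],
\]
and $V\le V[s]+L_V\sqrt N\Delta[s]$ throughout the slot. Since $L\ge\mu$, the tuning gives $(4B)^m\ge(1+\theta)^m\ge\varepsilon/\tau$, and thus $\lambda\le\tau/(2\varepsilon)$. Summing the recursion, and using $1/(1-e^{-r})\le1+1/r$ for $r>0$, we get
\[
e^{\lambda s}V[s]\le V[0]+L_V\sqrt N(1+2\varepsilon/\tau)\Omega_0 .
\]
Consequently, throughout slot $s$,
\begin{equation}\label{eq:V}
V\le e^{-\lambda s}\big(V[0]+2L_V\sqrt N(1+\varepsilon/\tau)\Omega_0\big).
\end{equation}

\subsection*{The interconnection}

Let $k\le K$, and suppose that $g_i[k]$ was read in slot $s\in\{k-B,\dots,k-1\}$. At that moment, the input was within $\Delta[s]+|u[k]-u[s]|\le3e^{-\lambda k}\Omega_0$ of $u[k]$. By Assumption \ref{as:grad} and \eqref{eq:V},
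\[
e^{\lambda k}|d_i[k]|\le\big(3L+4L_V\sqrt N(1+\varepsilon/\tau)\big)\Omega_0+2V[0]+e^{\lambda K}\bar w .
\]
If agent $i$ has not yet jumped, then $k<B$ and $e^{\lambda k}|d_i[k]|\le L\Omega_0+2|d[0]|$. Stacking over the agents, we find
\[
\|d\|\le\Gamma\Omega_0+W,\qquad W\coloneqq\sqrt N\big(2V[0]+2|d[0]|+e^{\lambda K}\bar w\big).
\]
Here $V[0]\le L_V|x_0|_{H(u^*)}+L_V|u[0]-u^*|$. By \eqref{eq:gain2} and \eqref{eq:init},
\[
\Omega_0+\|u-u^*\|+\|\xi-\xi^*\|\le C\big(|\xi_0-\xi^*|+|x_0|_{H(u^*)}+e^{\lambda K}\bar w\big).
\]
For $t$ in slot $k$, take $K=k+1$. The state of each agent at time $t$ equals its value at index $k$ or $k+1$, which gives the bound on $\xi(t)$. The bound on $x(t)$ follows from \eqref{eq:V} and
\[
|x|_{H(u^*)}\le V(x,u)+L_V|u-u^*| .
\]
The last inequality also covers $t=0$, when no agent jumps. \qed

\section{Proof of Theorem \ref{thm:cost}}\label{app:cost}

Let $\bar B\coloneqq2B$, and introduce the slow time $\varsigma\coloneqq t^\gamma$. For $t>\max_ic_i(0)$, we have $1/2\le t/c_i\le B$, and hence
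\[
\frac{d(c_i^\gamma)}{d\varsigma}=\dot c_i\,(t/c_i)^{1-\gamma}\in[1/\bar B,\bar B].
\]
Since the claim is asymptotic, we consider only bursts late enough that they, and all bursts that meet them, lie in this range. Consecutive events of an agent are then between $1/\bar B$ and $\bar B$ apart in slow time.

\subsection*{Collisions}

Call an experiment \emph{regular} if its closed time interval meets no experiment of another agent. Put $G_j\coloneqq Q_j/(2\bar B)$, and note that $Q_{j+1}=4N\bar B^2Q_j$. In slow time:
\begin{itemize}
\item an experiment has length at most $\bar BQ_0<G_1$;
\item a burst of agent $i$ has length at most $\bar B(2N-1)Q_i<G_{i+1}$;
\item two bursts of one agent are at least $(Q_{N+1}-(2N-1)Q_N)/\bar B\ge G_{N+1}$ apart;
\item two experiments of agent $i$ are at least $(Q_i-Q_0)/\bar B\ge G_i$ apart.
\end{itemize}
Fix a burst of agent $i$ and an agent $j\ne i$. If $j>i$, the burst meets at most one experiment of $j$, and that experiment meets at most one experiment of $i$. If $j<i$, the burst meets at most one burst of $j$, which is shorter than $G_i$ and so meets at most one experiment of $i$. Thus at least $N$ of the $2N-1$ experiments are regular. In each coordinate, the median therefore lies between the smallest and the largest regular result.

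\subsection*{Accuracy of regular experiments}

The input is bounded. Each agent changes its input only at its events, which are at least one unit of ordinary time apart. By Assumption \ref{as:plant},
\begin{equation}\label{eq:conv}
V(t)\le e^{-t/\varepsilon}V_0+L_V\sum_{t'\le t}e^{-(t-t')/\varepsilon}|\Delta v(t')|,
\end{equation}
where $V_0$ is the initial value and the sum runs over the input changes $\Delta v(t')$. Hence $V$ is bounded, and Assumption \ref{as:cost} gives $|y-J(v)|\le CV$ along the solution.

Consider a regular experiment of agent $i$ that starts at event $r$. The profile $u$ is constant until its last sample, and $v_j=u_j$ for $j\ne i$. Since $\dot c_i\le1$, each sample is taken after the whole input has been constant for an ordinary time of at least $(r+1)^{1/\gamma}-r^{1/\gamma}\ge r^{1/\gamma-1}$. Each entry of the result therefore differs from the corresponding entry of $F_i(u)$ by at most
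\begin{equation}\label{eq:err}
\tfrac12Le^{-r}+C\exp\big(r-r^{1/\gamma-1}/\varepsilon\big)=O(e^{-r}),
\end{equation}
because $1/\gamma-1>1$. Without a plant the second term is absent, so that $\gamma=1$ is allowed.

\subsection*{Convergence}

Consecutive jumps \eqref{eq:jump} of an agent are $Q_{N+1}$ events apart. In slow time they are thus between $\tau\coloneqq Q_{N+1}/\bar B$ and $\bar B^2\tau$ apart. For a large $\varsigma_0$, let slot $k$ be the interval $(\varsigma_0+k\tau,\varsigma_0+(k+1)\tau]$, and index the states as in Appendix \ref{app:plant}. The setting of Appendix \ref{app:strong} holds with $\bar B^2=4B^2$ in place of $B$.

Let $2\bar B^2\le k\le K$. The burst that produced $g_i[k]$ lies in the slots $k-2\bar B^2,\dots,k-1$. As $\tau\ge\bar B$, its event numbers are at least $k-2\bar B^2$. During any such slot $s$, the distance from the profile $u$ to $u[k]$ is at most
\[
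|u[s+1]-u[s]|+|u[k]-u[s]|\le5e^{-\lambda k}\Omega_0 .
\]
By \eqref{eq:err} and the property of the median, each of the $n$ entries of $d[k]$ is at most $5Le^{-\lambda k}\Omega_0+O(e^{-k})$ in absolute value. Since $\lambda<1$, it follows that
\[
\|d\|\le5\sqrt nL\,\Omega_0+W ,
\]
where $W$ is independent of $K$ and also absorbs the finitely many indices $k<2\bar B^2$.

Now \eqref{eq:gain2} gives $|u[k]-u^*|=O(e^{-\lambda k})$. In slot $k$ the probes have size $O(e^{-k})$, and $k=t^\gamma/\tau+O(1)$. Hence $|v(t)-u^*|=O(e^{-ct^\gamma})$ with $c=\lambda/\tau$. For $\gamma<1/2$, insert this bound in \eqref{eq:conv}. Since $t^\gamma\le(t')^\gamma+(t-t')^\gamma$ and $\sum_{j\ge0}\exp(c(j+1)^\gamma-j/\varepsilon)<\infty$, we obtain $V(t)=O(e^{-ct^\gamma})$. The inequality $|x|_{H(u^*)}\le V(x,v)+L_V|v-u^*|$ completes the proof. \qed

\end{document}
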